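# Coincidence of the normal and mixed second-order subdifferentials of continuously prox-regular functions on reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** In infinite dimensions the second-order subdifferential has two versions, normal and mixed. We determine when they coincide for a lower semicontinuous, prox-regular and subdifferentially continuous function on a reflexive Banach space. This happens if and only if the quadratic form of the normal version is bounded from below, and for convex functions if and only if that version is positive semidefinite. We give equivalent conditions in terms of second-order difference quotients and of the subgradient graph. In particular, coincidence forces every basic normal to this graph to be a norm limit of Fréchet normals. The criterion does not extend to maximal monotone operators, even in Hilbert spaces.

**Keywords:** variational analysis, second-order subdifferentials, normal and mixed coderivatives, prox-regularity, Mosco convergence, reflexive spaces.

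## 1. Introduction

Coderivatives of subgradient mappings serve as Hessians of nonsmooth functions in optimality conditions and stability theory. In infinite dimensions their definition involves a choice of convergence for the dual variables. Mordukhovich (2002) accordingly introduced two constructions: the *normal* second-order subdifferential $\partial^2_N\varphi$, in which the arguments converge weak*, and the smaller *mixed* one $\partial^2_M\varphi$, in which they converge in norm.

The two constructions play different roles. In the chain rules of that paper the outer function enters through $\partial^2_N$, even when the goal is to estimate $\partial^2_M$ of the composition. On the other hand, the qualification conditions there use $\partial^2_M$, as do the point-based conditions for stability and variational convexity in Mordukhovich and Nghia (2013) and Khanh, Khoa, Mordukhovich and Phat (2023). It is therefore natural to ask: *for which functions are the two constructions the same?*

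Several sufficient conditions are known. They agree in finite dimensions, and for $C^{1,1}$ functions on Asplund spaces whose gradients are strictly Lipschitzian; see Proposition 2.3 in Mordukhovich (2002). Further sufficient conditions for equality of the two coderivatives are collected in Proposition 4.9 of Mordukhovich (2006). For single-valued Lipschitzian mappings the matter is governed by the normal coderivative at the zero argument; see Subsection 3.1.3 of the same book. For nonsmooth functions, the computations of Mehlitz and Wachsmuth (2018, 2019) in Lebesgue spaces and of Harder and Wachsmuth (2018) in Sobolev spaces show that weak limits of normals can destroy the sign conditions familiar from finite dimensions. We are not aware of a general necessary and sufficient condition for nonsmooth functions, even convex ones on a Hilbert space.

This paper gives such conditions for continuously prox-regular functions on reflexive spaces, a class containing all lower semicontinuous (l.s.c.) convex functions. The main result shows that loss of sign is the *only* obstruction. Either the two constructions coincide, or the quotient $\langle z,u\rangle/\|u\|^2$ is unbounded from below over $z\in\partial^2_N\varphi(\bar x,\bar y)(u)$, $u\neq0$. In the first case every basic normal to the subgradient graph is a norm limit of Fréchet normals.

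Since coincidence is thus equivalent to a one-sided estimate, it passes through second-order sum and chain rules within this class, although these rules are only inclusions. For convex functions it is invariant under conjugation. For convex functions on Hilbert spaces it is equivalent to the strict Lipschitz property of the proximal mapping. The proof needs function values, and not only monotonicity: the criterion fails for maximal monotone operators.

Section 2 collects definitions and auxiliary results. The main theorem is proved in Section 3. Section 4 contains applications and counterexamples.

All spaces are real, and $X$ is a reflexive Banach space except in Example 4.6. Products carry the sum norm. We write $\rightharpoonup$ for weak convergence, $B(w,\theta)$ for closed balls, and $\iota_\Omega$ for indicator functions. The duality mapping of any of our spaces is $J:=\partial(\frac12\|\cdot\|^2)$, so that $j\in J(c)$ means $\|j\|=\|c\|$ and $\langle j,c\rangle=\|c\|^2$. The symbol $o(1)$ refers to $k\to\infty$, and finitely many terms of a sequence are discarded without comment.

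## 2. Basic definitions and auxiliary results

Let $f$ be an l.s.c. function on a reflexive space, finite at $w$. Its *Fréchet subdifferential* $\widehat\partial f(w)$ consists of all $w^*$ such that
$$f(w')\ge f(w)+\langle w^*,w'-w\rangle+o(\|w'-w\|).$$
Its *basic subdifferential* $\partial f(w)$ consists of the weak limits of sequences $w_k^*\in\widehat\partial f(w_k)$ with $w_k\to w$ and $f(w_k)\to f(w)$. Taking $f=\iota_\Omega$ gives the normal cones $\widehat N(w;\Omega)$ and $N(w;\Omega)$.

Let $F:X\rightrightarrows X^*$ have closed graph near $\bar p=(\bar x,\bar y)\in\operatorname{gph}F$. We write $z\in D_N^*F(\bar p)(u)$ if there are
$$p_k\to\bar p,\qquad (z_k,-u_k)\in\widehat N(p_k;\operatorname{gph}F),\qquad z_k\rightharpoonup z,\qquad u_k\rightharpoonup u .$$
If $u_k\to u$ in norm can be arranged, we write $z\in D_M^*F(\bar p)(u)$. The *normal* and *mixed second-order subdifferentials* are
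$$\partial^2_N\varphi(\bar x,\bar y):=D^*_N(\partial\varphi)(\bar p),\qquad \partial^2_M\varphi(\bar x,\bar y):=D^*_M(\partial\varphi)(\bar p).$$
In general Banach spaces one uses $u\in X^{**}$, weak* convergence, and $\varepsilon_k$-normals with $\varepsilon_k\downarrow0$. In the present setting this gives the same objects; see Section 2 of Mordukhovich (2002).

The following property combines prox-regularity with subdifferential continuity; see Poliquin and Rockafellar (1996) and Bernard and Thibault (2004).

DEFINITION 2.1 *An l.s.c. function $\varphi:X\to(-\infty,\infty]$ is **continuously prox-regular** at $\bar x$ for $\bar y\in\partial\varphi(\bar x)$ with constant $r\ge0$ if there is $\nu>0$ such that*
$$\varphi(x')\ge\varphi(x)+\langle y,x'-x\rangle-\tfrac r2\|x'-x\|^2 \tag{2.1}$$
*for all $x'\in B(\bar x,\nu)$ and all $(x,y)\in G:=\operatorname{gph}\partial\varphi\cap\big(B(\bar x,\nu)\times B(\bar y,\nu)\big)$.*

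In Sections 2 and 3 we fix such a function. By lower semicontinuity, (2.1) passes to limits of pairs $(x,y)$. Hence, after decreasing $\nu$, the set $G$ is closed. For convex functions we take $r=0$ and $\nu=\infty$.

A *scaling* is a sequence $(p_k,t_k)$ with $p_k=(x_k,y_k)\in G$, $p_k\to\bar p$, $t_k>0$ and $t_k\to0$. With it we associate
$$G_k:=\frac{G-p_k}{t_k},\qquad Q_k(h):=\frac{\varphi(x_k+t_kh)-\varphi(x_k)-t_k\langle y_k,h\rangle}{t_k^2},$$
where we put $Q_k(h):=\infty$ if $x_k+t_kh\notin B(\bar x,\nu)$. This truncation has no effect on bounded sequences. Clearly $0\in G_k$ and $Q_k(0)=0$. For $(a,b)\in G_k$ and all $h\in X$, (2.1) gives
$$Q_k(h)\ge Q_k(a)+\langle b,h-a\rangle-\tfrac r2\|h-a\|^2, \tag{2.2}$$
$$Q_k(h)\ge-\tfrac r2\|h\|^2,\qquad Q_k(a)\le\langle b,a\rangle+\tfrac r2\|a\|^2. \tag{2.3}$$

Conversely, a bounded sequence $(a_k,b_k)$ with $b_k\in\widehat\partial Q_k(a_k)$ lies in $G_k$ for large $k$. Subsequences of scalings are scalings. Also, if $(c_k,g_k)\in G_k$ is bounded, then $(p_k+t_k(c_k,g_k),t_k)$ is a scaling whose quotients are
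$$h\mapsto Q_k(c_k+h)-Q_k(c_k)-\langle g_k,h\rangle. \tag{2.4}$$

We use the variational principle of Ekeland (1974) and the fuzzy sum rule of Fabian (1989) in the following combined form; see also Theorem 2.33 in Mordukhovich (2006).

PROPOSITION 2.2 *Let $f_1$ be l.s.c. and $f_2$ locally Lipschitzian on a reflexive space. Put $f:=f_1+f_2$, and let $\theta,\tau>0$. Suppose that $f(w)$ is finite and $f(w)\le\inf_{B(w,3\theta)}f+\theta^2$. Then there are $w_i\in B(w,2\theta)$ and $w_i^*\in\widehat\partial f_i(w_i)$, $i=1,2$, such that*
$$\|w_1^*+w_2^*\|\le2\theta,\qquad\|w_1-w_2\|\le\tau,\qquad f(w_1)\le f(w)+\tau .$$

*Proof.* Ekeland's principle gives $w_0\in B(w,\theta)$ with $f(w_0)\le f(w)$ that locally minimizes $f_1+f_2+\theta\|\cdot-w_0\|$. Apply the fuzzy sum rule at $w_0$. ■

The next result is a substitute for the proximal mapping.

PROPOSITION 2.3 *Fix a scaling, $\lambda>2r$, $z\in X^*$, and a bounded sequence $v_k\in X$. There is a bounded sequence $(c_k,g_k)\in G_k$ such that $c_k$ minimizes $Q_k-z+\frac\lambda2\|\cdot-v_k\|^2$ up to an error $o(1)$, and*
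$$\|g_k-z\|\le\lambda\|v_k-c_k\|+o(1),\qquad\langle g_k-z,v_k-c_k\rangle\ge\lambda\|v_k-c_k\|^2-o(1). \tag{2.5}$$

*Proof.* The function to be minimized equals $\frac\lambda2\|v_k\|^2$ at the origin. By (2.3), its value at $c$ is at least
$$(\tfrac\lambda2-r)\|c-v_k\|^2-r\|v_k\|^2-\langle z,c\rangle .$$
So its infimum is finite, and its approximate minimizers are bounded uniformly in $k$. Apply Proposition 2.2 at a $k^{-2}$-minimizer, with $f_1=Q_k$ and $\theta=\tau=1/k$. We obtain $g_k\in\widehat\partial Q_k(c_k)$ such that $g_k-z$ is within $2/k$ of $\lambda J(v_k-c_k')$, where $\|c_k'-c_k\|\le1/k$. This gives (2.5), and boundedness gives $(c_k,g_k)\in G_k$. ■

Estimates of the following type are known for maximal monotone operators in Hilbert spaces; see Chieu, Lee, Mordukhovich and Nghia (2016). We include a proof for our setting.

PROPOSITION 2.4 *If $z\in\partial^2_M\varphi(\bar x,\bar y)(u)$, then $\langle z,u\rangle\ge-r\|u\|^2$.*

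*Proof.* The inequality is preserved when $u_k\to u$ and $z_k\rightharpoonup z$. Moreover, Definition 2.1 holds with the same $r$ at all points of $G$ near $\bar p$. It is thus enough to consider $(z,-u)\in\widehat N(\bar p;G)$.

Apply Proposition 2.3 with $p_k=\bar p$, $t_k=1/k$ and $v_k=-u$. Normality gives $\langle z,c_k\rangle-\langle g_k,u\rangle\le o(1)$, and (2.3) gives $\langle g_k,c_k\rangle\ge-r\|c_k\|^2$. Expanding the second inequality in (2.5), we get
$$\langle z,u\rangle\ge\lambda\|c_k+u\|^2-r\|c_k\|^2-o(1)\ge-\frac{r\lambda}{\lambda-r}\|u\|^2-o(1).$$
Let $k\to\infty$ and then $\lambda\to\infty$. ■

We next relate basic normals to the sets $G_k$. The restriction to finite-dimensional subspaces in the proof follows an idea of Ioffe (1986).

PROPOSITION 2.5 *For any scaling, the function $\rho(d):=\liminf_k\operatorname{dist}(d;G_k)$ satisfies $\widehat\partial\rho(d)\subset N(\bar p;G)$ for all $d\in X\times X^*$.*

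*Proof.* The functions $\rho_k:=\operatorname{dist}(\cdot\,;G_k)$ and $\rho$ are 1-Lipschitzian and vanish at the origin. Let $\xi\in\widehat\partial\rho(d)$. Keeping $\rho$ unchanged, pass to a subsequence with $\rho_k(d)\to\rho(d)$. Put
$$S_j:=\bigcup\big\{\widehat\partial\operatorname{dist}(p;G)\ \big|\ \|p-\bar p\|\le1/j\big\}.$$

Fix $j$, $\varepsilon>0$, and a finite-dimensional subspace $F\ne\{0\}$ of $X\times X^*$. Choose $\delta\in(0,1)$ such that $\rho(d+h)\ge\rho(d)+\langle\xi,h\rangle-\varepsilon\|h\|$ for $\|h\|\le\delta$. The functions
$$f_k(h):=\rho_k(d+h)-\langle\xi,h\rangle+2\varepsilon\|h\|$$
are equi-Lipschitzian. Hence their minima over the compact sphere $\{h\in F\mid\|h\|=\delta\}$ have lower limit at least $\rho(d)+\varepsilon\delta$, whereas $f_k(0)\to\rho(d)$. So for large $k$ the function $f_k+\iota_F$ has a local minimizer of norm less than $\delta$.

Proposition 2.2, with $f_2=\rho_k(d+\cdot)$ and small $\theta$, now gives $\|h_k\|\le1$ and
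$$\xi_k\in\widehat\partial\rho_k(d+h_k)=\widehat\partial\operatorname{dist}\big(p_k+t_k(d+h_k);G\big),\qquad\|(\xi_k-\xi)|_F\|\le3\varepsilon .$$
Since $\xi_k\in S_j$ for large $k$, the point $\xi$ lies in the weak closure of each of the bounded sets $S_j$.

By the Eberlein–Šmulian theorem, each $S_j$ contains a sequence converging weakly to $\xi$. All these sequences lie in one separable reflexive subspace, whose bounded sets are weakly metrizable. We can therefore choose $\xi^j\in S_j$ with $\xi^j\rightharpoonup\xi$. Thus $\xi\in\partial\operatorname{dist}(\bar p;G)$. This set is contained in $N(\bar p;G)$ by a result of Thibault (1991); see Theorem 1.97 in Mordukhovich (2006). ■

The last auxiliary result joins two points of $G_k$ by a chain of small energy. It replaces the Lipschitzian parametrization of $G$ that is available in Hilbert spaces.

PROPOSITION 2.6 *Let $(a_k,b_k)\in G_k$ be bounded with $a_k\rightharpoonup a$, and let $\varepsilon>0$. There are $n\in\mathbb N$ and, along a subsequence, bounded sequences $(c_k^i,g_k^i)\in G_k$, $i=0,\dots,n$, such that*
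$$(c_k^0,g_k^0)=(0,0),\qquad(c_k^n,g_k^n)=(a_k,b_k),\qquad c_k^i\rightharpoonup c^i,$$
*and, with $\gamma_k^i:=c_k^i-c^i$ and $\Delta_k^i:=\gamma_k^i-\gamma_k^{i-1}$,*
$$\sum_{i=1}^n\Big[\langle g_k^i-g_k^{i-1},\Delta_k^i\rangle+2r\|\Delta_k^i\|^2\Big]\le\varepsilon. \tag{2.6}$$

*Proof.* By (2.3) there is an upper bound $L\ge2$ for $\|a_k\|$, $\|b_k\|$ and $Q_k(a_k)$. Fix $n\ge2$. For $0<i<n$ and $\lambda>2r$ put
$$v_k^i:=\tfrac in a_k,\qquad E_k^i(\lambda):=\inf_c\big[Q_k(c)+\tfrac\lambda2\|c-v_k^i\|^2\big].$$
Take $(c_k^i,g_k^i)$ from Proposition 2.3 with $z=0$, and let $e_k^i:=c_k^i-v_k^i$.

Write (2.2) at $(c_k^i,g_k^i)$ for $h=a_k$ and for $h=0$, and add the two inequalities with weights $i/n$ and $1-i/n$. Using (2.5) we obtain
$$L\ge Q_k(c_k^i)+\lambda\|e_k^i\|^2-\tfrac r2(L+\|e_k^i\|)^2-o(1)\ge E_k^i(\lambda)-rL^2-o(1).$$
Pass to a subsequence along which $E(\lambda):=\lim_k\sum_iE_k^i(\lambda)$ exists for all $\lambda=2^m>2r$. These limits are nondecreasing in $\lambda$ and bounded above, so $E(\lambda)-E(\lambda/2)\to0$ as $m\to\infty$.

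For $\lambda>4r$, the approximate minimality of $c_k^i$ gives
$$\tfrac\lambda4\|e_k^i\|^2\le E_k^i(\lambda)-E_k^i(\lambda/2)+o(1).$$
We may therefore fix $\lambda\ge L^2$ so large that, for large $k$,
$$\|e_k^i\|\le\frac1{n^2\sqrt\lambda},\qquad\|g_k^i\|\le\sqrt\lambda .$$
The second bound follows from the first and (2.5). Both hold also for $i=0,n$, with $e_k^0=e_k^n=0$.

Extract a subsequence along which all $c_k^i$ converge weakly. Then $\|\Delta_k^i-\frac1n(a_k-a)\|\le4/(n^2\sqrt\lambda)$. Since $\sum_i(g_k^i-g_k^{i-1})=b_k$, the sum in (2.6) is at most
$$\frac1n\langle b_k,a_k-a\rangle+\frac8n+2rn\Big(\frac{2L+4}{n}\Big)^2\le\frac{2L^2+8+2r(2L+4)^2}{n}.$$
It remains to choose $n$ large at the outset. ■

## 3. Coincidence criteria

We now prove the main result. Conditions (c) and (d) are primal: they say that, after rescaling near $\bar p$, whatever can be reached by weak limits can be reached by norm limits.

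THEOREM 3.1 *Let $X$ be reflexive, and let the l.s.c. function $\varphi$ be continuously prox-regular at $\bar x$ for $\bar y$ with constant $r$. The following are equivalent.*

(a) *$\partial^2_N\varphi(\bar x,\bar y)(u)=\partial^2_M\varphi(\bar x,\bar y)(u)$ for all $u\in X$.*

(b) *There is $\sigma\ge0$ such that $\langle z,u\rangle\ge-\sigma\|u\|^2$ whenever $z\in\partial^2_N\varphi(\bar x,\bar y)(u)$.*

(c) *For every scaling and every $h_k\rightharpoonup h$ with $\sup_kQ_k(h_k)<\infty$, there is a sequence $h_k'\to h$ such that*
$$Q_k(h_k')\le Q_k(h_k)+r\|h_k-h\|^2+o(1).$$

(d) *For every scaling and every sequence $d_k\in G_k$ with $d_k\rightharpoonup d$, one has $\operatorname{dist}(d;G_k)\to0$.*

(e) *Every element of $N(\bar p;G)$ is a norm limit of elements of $\widehat N(p_k;G)$ for some $p_k\to\bar p$.*

*If these conditions hold, then* (b) *holds with $\sigma=r$.*

*Proof.* The implication (e)⇒(a) follows from the definitions. Proposition 2.4 gives (a)⇒(b) with $\sigma=r$. Three implications remain.

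**(b)⇒(c).** The numbers $\ell_k:=Q_k(h_k)+r\|h_k-h\|^2$ are bounded above by some $\ell$. By a diagonal argument, it suffices to show that for each $\delta>0$ one has $\inf_{B(h,\delta)}Q_k\le\ell_k+\delta$ for all large $k$. Suppose not. After passing to a subsequence,
$$\inf_{B(h,\delta)}Q_k>\ell_k+\delta\quad\text{for all }k. \tag{3.1}$$
Let $\rho$ be the function of Proposition 2.5 for this subsequence. Fix $\mu$ such that
$$\mu\ge26\sigma,\qquad\mu>8r,\qquad(\tfrac\mu4-2r)\delta^2\ge\ell+\delta+r\|h\|^2. \tag{3.2}$$

We claim that for each $\varepsilon\in(0,1)$ there is a pair $(a,b)$, in a bounded set independent of $\varepsilon$, such that
$$\rho(a,b)\le\varepsilon,\qquad\langle b,h-a\rangle\ge\tfrac\mu4\|h-a\|^2-\varepsilon. \tag{3.3}$$
To find it we use a coercive variant of a function familiar from monotone operator theory; cf. Simons and Zălinescu (2004). Put
$$S(a,b):=\mu\|a-h\|^2+\mu^{-1}\|b\|^2,\qquad\Psi(a,b):=\langle b,a-h\rangle+\tfrac34S(a,b).$$
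Since $S\ge2\|a-h\|\|b\|$, we have $\Psi\ge S/4$. Let $M:=\Psi(0,0)+1$.

Apply Proposition 2.2 with $f_1=\Psi$, $f_2=(M/\varepsilon)\rho$ and $\tau=1$, at a $\theta^2$-minimizer of $f_1+f_2$ whose value is at most $M-1$. By Proposition 2.5 we obtain $(a,b)$, $(\zeta_1,\zeta_2)\in\widehat\partial\Psi(a,b)$ and $(z,-u)\in N(\bar p;G)$ such that
$$\rho(a,b)\le\varepsilon,\qquad S(a,b)\le4M,\qquad\|z+\zeta_1\|\le2\theta,\qquad\|u-\zeta_2\|\le2\theta .$$
Here
$$\zeta_1=b+\tfrac32\mu j,\qquad\zeta_2=a-h+\tfrac3{2\mu}j',\qquad j\in J(a-h),\quad j'\in J(b).$$
These vectors are bounded independently of $\theta$. So for small $\theta$, condition (b) yields $\langle\zeta_1,\zeta_2\rangle\le\sigma\|\zeta_2\|^2+\varepsilon$. On the other hand, with $S=S(a,b)$,
$$\langle\zeta_1,\zeta_2\rangle=\langle b,a-h\rangle+\tfrac32S+\tfrac94\langle j,j'\rangle\ge\langle b,a-h\rangle+\tfrac38S,$$
$$\sigma\|\zeta_2\|^2\le\frac{13\sigma}{4\mu}S\le\tfrac18S .$$
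Hence $\langle b,a-h\rangle+S/4\le\varepsilon$, which proves (3.3).

For infinitely many $k$ there is $(a_k,b_k)\in G_k$ within $2\varepsilon$ of $(a,b)$. Take such a $k$ with $|\langle b,h_k-h\rangle|\le\varepsilon$. By (3.3),
$$\langle b_k,h_k-a_k\rangle\ge\tfrac\mu4\|h-a_k\|^2-K\varepsilon,$$
where $K$ does not depend on $\varepsilon$ or $k$. Choose $\varepsilon$ with $K\varepsilon\le\delta$. Inequality (2.2), together with $\frac12\|h_k-a_k\|^2\le\|h_k-h\|^2+\|h-a_k\|^2$, gives
$$Q_k(a_k)+(\tfrac\mu4-r)\|h-a_k\|^2\le\ell_k+\delta .$$
In particular $Q_k(a_k)\le\ell_k+\delta$. Since $Q_k(a_k)\ge-r\|h\|^2-r\|h-a_k\|^2$, it also follows from (3.2) that $\|h-a_k\|\le\delta$. This contradicts (3.1).

**(c)⇒(d).** Suppose that $(a_k,b_k)\in G_k$ converges weakly to $(a,b)$ and that, along a subsequence, $\operatorname{dist}((a,b);G_k)\ge\delta>0$. Choose $\theta\in(0,1/4)$ with $(5+30r)\theta<\delta$. Take the chain of Proposition 2.6 for $\varepsilon:=\theta^2/2$.

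We first apply (c) to the recentered quotients (2.4) at $(c_k^i,g_k^i)$. Suppose that $w_k-\gamma_k^j\to h$ for some $j$ and $h$, and that $Q_k(w_k)$ is bounded above. Then $w_k-c_k^i\rightharpoonup h-c^i$. So (c) provides $w_k'$ with $w_k'-\gamma_k^i\to h$ and
$$Q_k(w_k')\le Q_k(w_k)+\langle g_k^i,\gamma_k^i-\gamma_k^j\rangle+r\|\gamma_k^i-\gamma_k^j\|^2+o(1). \tag{3.4}$$
In particular $Q_k(w_k')$ is bounded above, so this step can be repeated.

Start with $a_k=a+\gamma_k^n$ and use (3.4) successively for $i=n-1,\dots,0$. Since $\gamma_k^0=0$, we obtain $v_k\to a$ with
$$Q_k(v_k)\le Q_k(a_k)+\sum_{i=1}^n\big[-\langle g_k^{i-1},\Delta_k^i\rangle+r\|\Delta_k^i\|^2\big]+o(1). \tag{3.5}$$

Now let $h_k\rightharpoonup h$ along any further subsequence, with $Q_k(h_k)$ bounded above. Use (c) once, and then (3.4) successively for $i=1,\dots,n$. We obtain $w_k$ with $w_k-a_k\to h-a$ and
$$Q_k(w_k)\le Q_k(h_k)+r\|h_k-h\|^2+\sum_{i=1}^n\big[\langle g_k^i,\Delta_k^i\rangle+r\|\Delta_k^i\|^2\big]+o(1). \tag{3.6}$$
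Since $w_k-a_k$ converges in norm and $b_k\rightharpoonup b$, inequality (2.2) gives
$$Q_k(a_k)+\langle b,h-a\rangle\le Q_k(w_k)+\tfrac r2\|h-a\|^2+o(1). \tag{3.7}$$
Adding (3.5)–(3.7) and using (2.6), we arrive at
$$Q_k(v_k)+\langle b,h-a\rangle\le Q_k(h_k)+r\|h_k-h\|^2+\tfrac r2\|h-a\|^2+\varepsilon+o(1).$$

Put $f_k:=Q_k-\langle b,\cdot-a\rangle+5r\|\cdot-a\|^2$. As $\|h-a\|\le\|h_k-a\|+o(1)$, the last inequality implies
$$f_k(v_k)\le f_k(h_k)+\varepsilon+o(1). \tag{3.8}$$
It follows that $f_k(v_k)\le\inf_{B(a,1)}f_k+2\varepsilon$ for large $k$. Indeed, otherwise there would be $h_k\in B(a,1)$ with $f_k(h_k)<f_k(v_k)-2\varepsilon$ along a subsequence. The values $Q_k(h_k)$ would be bounded above, and a weakly convergent subsequence would violate (3.8).

Apply Proposition 2.2 at $v_k$ with $f_1=Q_k$ and $f_2=f_k-Q_k$, the latter understood as the explicit convex function above. For large $k$ it gives $b_k'\in\widehat\partial Q_k(a_k')$ with
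$$\|a_k'-a\|\le3\theta,\qquad\|b_k'-b\|\le(2+30r)\theta .$$
These pairs are bounded and hence belong to $G_k$ for large $k$. This contradicts the choice of $\theta$.

**(d)⇒(e).** Let $\xi_k\in\widehat N(p_k;G)$ with $p_k\to\bar p$ and $\xi_k\rightharpoonup\xi$. Choose $t_k\in(0,1/k)$ so small that $\langle\xi_k,d\rangle\le\|d\|/k$ for all $d\in G_k$ with $\|d\|\le k$. We claim that
$$m_k:=\sup\{\langle\xi,d\rangle\mid d\in G_k,\ \|d\|\le1\}\to0 .$$
Note that $m_k\ge0$. If the claim fails, then along a subsequence there are $d_k\in G_k$ with $d_k\rightharpoonup d$ and $\langle\xi,d\rangle>0$. By (d) there are $d_k'\in G_k$ with $d_k'\to d$. Then $\langle\xi,d\rangle=\lim\langle\xi_k,d_k'\rangle\le0$, a contradiction.

Apply Proposition 2.2 at the origin with $f_1=\iota_{G_k}$, $f_2=-\xi$ and $\theta_k:=(m_k+1/k)^{1/2}$. We get $d_k\in G_k$ with $\|d_k\|\le2\theta_k$, and an element of $\widehat N(d_k;G_k)=\widehat N(p_k+t_kd_k;G)$ within $2\theta_k$ of $\xi$. This proves (e) and completes the proof. ■

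For convex functions, condition (c) is a compactness property. Recall that $Q_k$ *Mosco converges* to $Q$ if two conditions hold: $Q(h)\le\liminf Q_k(h_k)$ whenever $h_k\rightharpoonup h$, and each $h$ is the norm limit of a sequence $h_k$ with $Q_k(h_k)\to Q(h)$. See Attouch (1984) for this notion, and Do (1992) for its use with second-order quotients at a fixed base point.

COROLLARY 3.2 *Let $\varphi$ be an l.s.c. convex function on a reflexive space $X$, and let $\bar y\in\partial\varphi(\bar x)$. The following are equivalent.*

(i) *$\partial^2_N\varphi(\bar x,\bar y)=\partial^2_M\varphi(\bar x,\bar y)$.*

(ii) *$\langle z,u\rangle\ge0$ whenever $z\in\partial^2_N\varphi(\bar x,\bar y)(u)$.*

(iii) *$\partial^2_N\varphi^*(\bar y,\bar x)=\partial^2_M\varphi^*(\bar y,\bar x)$, where $\varphi^*$ is the conjugate function.*

*If $X$ is separable, they hold if and only if, for every scaling, the sequence $Q_k$ has a Mosco convergent subsequence.*

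*Proof.* Theorem 3.1 with $r=0$ gives (i)⇔(ii). Since $\partial\varphi^*=(\partial\varphi)^{-1}$, condition (d) is the same for $\varphi$ and $\varphi^*$. This gives (i)⇔(iii).

In a separable space, $Q_k$ has a subsequence that epi-converges in the norm topology. Condition (c), applied to its subsequences, extends the lower limit inequality to weakly convergent sequences. So this subsequence Mosco converges.

Conversely, if (c) fails, then (3.1) holds along a subsequence with $\ell_k=Q_k(h_k)$. Suppose that a further subsequence Mosco converges to $Q$. Then $0\le Q(h)\le\liminf\ell_k<\infty$. A recovery sequence at $h$ and (3.1) give $Q(h)\ge\liminf\ell_k+\delta$, which is impossible. ■

## 4. Applications and counterexamples

An inclusion for $\partial^2_N\varphi$ says nothing directly about its equality with $\partial^2_M\varphi$. It does, however, transmit condition (b). Theorems 3.1, 3.2(i), 4.1 and 4.2(i) of Mordukhovich (2002) give sufficient conditions for the inclusions assumed below.

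COROLLARY 4.1 *Let $X$ and $Z$ be reflexive, and let $\varphi$ be continuously prox-regular at $\bar x$ for $\bar y$. Then $\partial^2_N\varphi(\bar x,\bar y)=\partial^2_M\varphi(\bar x,\bar y)$ in each of the following cases.*

(i) *$\varphi=\varphi_1+\varphi_2$, each $\varphi_i$ is continuously prox-regular at $\bar x$ for $\bar y_i$ and satisfies* (a) *there, and for all $u$*
$$\partial^2_N\varphi(\bar x,\bar y)(u)\subset\partial^2_N\varphi_1(\bar x,\bar y_1)(u)+\partial^2_N\varphi_2(\bar x,\bar y_2)(u).$$

(ii) *$\varphi=\psi\circ\Phi$ with $\Phi:X\to Z$ of class $C^2$, the function $\psi$ is continuously prox-regular at $\bar z=\Phi(\bar x)$ for $\bar v$ and satisfies* (a) *there, and for all $u$*
$$\partial^2_N\varphi(\bar x,\bar y)(u)\subset\nabla^2\langle\bar v,\Phi\rangle(\bar x)^*u+\nabla\Phi(\bar x)^*\partial^2_N\psi(\bar z,\bar v)(\nabla\Phi(\bar x)u).$$

*Proof.* Let $r_1$, $r_2$, $r_\psi$ be the prox-regularity constants. By Theorem 3.1, $\varphi$ satisfies (b) with $\sigma=r_1+r_2$ in case (i), and with $\sigma=\|\nabla^2\langle\bar v,\Phi\rangle(\bar x)\|+r_\psi\|\nabla\Phi(\bar x)\|^2$ in case (ii). Apply the theorem again. ■

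A mapping $P$ that is Lipschitzian near $\bar w$ is called *strictly Lipschitzian* there if $[P(w_k+t_kh)-P(w_k)]/t_k$ has a norm convergent subsequence whenever $w_k\to\bar w$, $t_k\downarrow0$ and $h$ is fixed. For such mappings on Asplund spaces, Theorem 5.2 of Mordukhovich and Shao (1996) gives
$$D_N^*P(\bar w)(\eta)=\partial\langle\eta,P\rangle(\bar w). \tag{4.1}$$
For nonsmooth convex functions on Hilbert spaces, this property of the proximal mapping is exactly what coincidence requires.

COROLLARY 4.2 *Let $\varphi$ be an l.s.c. convex function on a Hilbert space, $\bar y\in\partial\varphi(\bar x)$, and $\lambda>0$. The following are equivalent.*

(i) *$\partial^2_N\varphi(\bar x,\bar y)=\partial^2_M\varphi(\bar x,\bar y)$.*

(ii) *$P:=(\lambda I+\partial\varphi)^{-1}$ is strictly Lipschitzian at $\bar w:=\lambda\bar x+\bar y$.*

(iii) *The inclusion $-\lambda u\in\partial^2_N\varphi(\bar x,\bar y)(u)$ holds only for $u=0$.*

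*Thus, if the two constructions differ, every negative number is an eigenvalue of the normal one.*

*Proof.* We use the parametrization of Minty (1962). The mapping $C:=2\lambda P-I$ is nonexpansive, and $(x,y)\in G$ if and only if $\lambda x-y=C(\lambda x+y)$. Normals $(\zeta,-\eta)$ to $\operatorname{gph}C$ correspond to normals $(z,-u)$ to $G$ by
$$z=\lambda(\zeta-\eta),\qquad u=-(\zeta+\eta),\qquad\langle z,u\rangle=\lambda(\|\eta\|^2-\|\zeta\|^2). \tag{4.2}$$
Since $C$ is Lipschitzian, $(\zeta,-\eta)$ is a Fréchet normal at $(w,C(w))$ exactly when $\zeta\in\widehat\partial\langle\eta,C\rangle(w)$. By (4.2), condition (iii) says that $D_N^*C(\bar w)(0)=\{0\}$. Hence (ii)⇒(iii) follows from (4.1).

Assume (iii). Let $\zeta_k\in\widehat\partial\langle\eta_k,C\rangle(w_k)$ with $w_k\to\bar w$ and $(\zeta_k,\eta_k)\rightharpoonup(\zeta,\eta)$. The fuzzy sum rule for $\langle\eta,C\rangle+\langle\eta_k-\eta,C\rangle$ gives $\zeta_k=\zeta_k'+\zeta_k''+o(1)$, where $\|\zeta_k'\|\le\|\eta\|$ and $\zeta_k''\in\widehat\partial\langle\eta_k-\eta,C\rangle(w_k'')$ with $w_k''\to\bar w$. By (iii), $\zeta_k''\rightharpoonup0$, so $\|\zeta\|\le\|\eta\|$. Now (4.2) and Corollary 3.2 give (i).

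Finally assume (i), and take $w_k\to\bar w$, $t_k\downarrow0$ and $h$. Put
$$p_k:=(P(w_k),w_k-\lambda P(w_k)),\qquad a_k:=\frac{P(w_k+t_kh)-P(w_k)}{t_k}.$$
Then $(a_k,h-\lambda a_k)\in G_k$, and along a subsequence $a_k\rightharpoonup a$. By (d) there are $(a_k',b_k')\in G_k$ converging in norm to $(a,h-\lambda a)$. Monotonicity gives $\lambda\|a_k-a_k'\|\le\|h-\lambda a_k'-b_k'\|\to0$. So $a_k\to a$, which proves (ii). ■

Condition (d) can often be checked without computing any normal cone. The next result illustrates this; it complements the normal cone formulas of Mehlitz and Wachsmuth (2018, 2019).

PROPOSITION 4.3 *Let $1<q<\infty$, let $f:\mathbb R\to(-\infty,\infty]$ be proper, l.s.c. and convex, and put $\pi:=(I+\partial f)^{-1}$. Consider $\varphi(x):=\int_0^1f(x(s))\,ds$ on $L^q(0,1)$, and let $\bar y\in\partial\varphi(\bar x)$. Then $\partial^2_N\varphi(\bar x,\bar y)=\partial^2_M\varphi(\bar x,\bar y)$ if and only if $\pi$ is strictly differentiable at $\bar w(s):=\bar x(s)+\bar y(s)$ for almost every $s$.*

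*Proof.* By Rockafellar (1968), $G$ consists of the pairs $(x,y)\in L^q\times L^{q'}$ with $x=\pi(x+y)$ almost everywhere. All difference quotients of $\pi$ lie in $[0,1]$.

Assume strict differentiability, and put $\kappa:=\pi'(\bar w)$. Let $(a_k,b_k)\in G_k$ converge weakly to $(a,b)$, and put $w_k:=x_k+y_k$. Then $a_k=\kappa_k(a_k+b_k)$, where the difference quotients $\kappa_k\in[0,1]$ converge to $\kappa$ in measure. Since $a_k+b_k$ is bounded in $L^{\min(q,q')}$, it follows that $a=\kappa(a+b)$.

Let $E:=\{|a|+|b|\le n\}$ and $h:=(a+b)\mathbf 1_E$, and define
$$a_k':=\frac{\pi(w_k+t_kh)-\pi(w_k)}{t_k}.$$
The pairs $(a_k',h-a_k')$ lie in $G_k$ and converge in norm to $(a\mathbf 1_E,b\mathbf 1_E)$ by dominated convergence. Letting $n\to\infty$ gives (d).

Conversely, suppose that strict differentiability fails on a set of positive measure. For rationals $\alpha<\beta$, let $\Sigma_{\alpha\beta}$ be the closed set of points each of whose neighborhoods contains both a point with $\pi'<\alpha$ and a point with $\pi'>\beta$. As $\pi$ is Lipschitzian, these sets cover all points where it is not strictly differentiable. So there is a compact set $K$ in some $\Sigma_{\alpha\beta}$ such that $E:=\bar w^{-1}(K)$ has positive measure.

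Cover $K$ by finitely many open intervals of length $1/k$ centered in $K$. If $t_k\in(0,1/k)$ is small enough, the continuous function $\chi_k(w):=[\pi(w+t_k)-\pi(w)]/t_k$ takes both values $\alpha$ and $\beta$ in each interval. Let $R_k$ be the Rademacher functions. We can choose a measurable $w_k$, equal to $\bar w$ off $E$, such that $|w_k-\bar w|\le1/k$ and
$$\chi_k(w_k)=\tfrac{\alpha+\beta}2+\tfrac{\beta-\alpha}2R_k\quad\text{on }E.$$
Put $p_k:=(\pi(w_k),w_k-\pi(w_k))$, $a_k:=\chi_k(w_k)\mathbf 1_E$ and $b_k:=\mathbf 1_E-a_k$. Then $p_k\to\bar p$, and $(a_k,b_k)\in G_k$ converges weakly to $(a,\mathbf 1_E-a)$, where $a=\frac{\alpha+\beta}2\mathbf 1_E$. If $(a_k',b_k')\in G_k$ converged to this pair in norm, monotonicity would give
$$0\le\langle b_k-b_k',a_k-a_k'\rangle\to-\tfrac14(\beta-\alpha)^2|E|<0 .$$
So (d) fails. ■

REMARK 4.4 For the constraint $x\ge0$ in $L^q(0,1)$, coincidence is therefore equivalent to strict complementarity almost everywhere. Sequence spaces behave differently. Let $\varphi(x)=\sum_if_i(x_i)$ on $\ell^q$, $1<q<\infty$, where the $f_i$ are l.s.c. and convex with $f_i\ge f_i(0)=0$. Truncating an element of $G_k$ to finitely many coordinates gives an element of $G_k$. Hence (d) holds, and the two constructions coincide at every point of the graph.

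We close by examining the assumptions. Prox-regularity cannot be dropped: for $\varphi(x)=-|x|$ on $\mathbb R$ at $(0,1)$, condition (a) holds and (b) fails. More importantly, the subgradient mapping cannot be replaced by a maximal monotone operator.

EXAMPLE 4.5 *There is a maximal monotone operator on a Hilbert space whose normal coderivative at a point is positive semidefinite and differs from the mixed one.*

Let $H$ be the Hilbert sum of $\mathbb R$ and countably many copies of $\ell^2$. Write $w=(w_0,w_1,w_2,\dots)$ with $w_0\in\mathbb R$. The mapping
$$C(w):=(-\|w_1\|,-w_2,-w_3,\dots)$$
is nonexpansive. So $\{\frac12(w+C(w),w-C(w))\mid w\in H\}$ is the graph of a maximal monotone operator $T$. Its Fréchet normals are given by (4.2) with $\lambda=1$, where
$$\zeta=(0,\zeta_1,-\eta_1,-\eta_2,\dots),\qquad\zeta_1\in\widehat\partial(-\eta_0\|\cdot\|)(w_1).$$
Here $\|\zeta_1\|\le|\eta_0|$, with equality if $\eta_0>0$. The form of $\zeta$ and this inequality survive weak limits. Hence $\|\zeta\|\le\|\eta\|$ for all basic normals, and $D_N^*T(0,0)$ is positive semidefinite.

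Take $\eta=e:=(1,0,0,\dots)$, and let $w_1\to0$ along an orthogonal sequence of nonzero vectors, the other coordinates being zero. Then $\zeta\rightharpoonup0$, so $-e\in D_N^*T(0,0)(-e)$.

Now suppose that a bounded sequence of Fréchet normals has $u^k\to-e$ in norm. Then $\eta_0^k\to1$, so $\|\zeta_1^k\|\to1$. Also $\zeta_1^k+\eta_1^k\to0$, and $\eta_j^k-\eta_{j-1}^k\to0$ for $j\ge2$. Thus $\|\eta_j^k\|\to1$ for every $j\ge1$, which contradicts the boundedness of $\eta^k$. Hence $D_M^*T(0,0)(-e)=\emptyset$.

Reflexivity cannot be omitted from Theorem 3.1 either.

EXAMPLE 4.6 *There is a convex $C^{1,1}$ function on $\ell^1$ for which* (a) *holds and* (d) *fails at $(0,0)$.*

Let $A:\ell^1\to L^2(0,1)$ be a bounded linear surjection. Put $\psi(v):=\frac12\|v_+\|^2$ and $\varphi:=\psi\circ A$, so that $\nabla\varphi(x)=A^*(Ax)_+$.

Weak* convergent sequences in $(\ell^\infty)^*$ converge weakly, and this space has the Dunford–Pettis property; see Grothendieck (1953). Therefore $u_k\xrightarrow{w^*}u$ implies $\|A^{**}(u_k-u)\|\to0$. Moreover,
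$$|\langle u_k-u,\nabla\varphi(x)-\nabla\varphi(x')\rangle|\le\|A^{**}(u_k-u)\|\,\|A\|\,\|x-x'\| .$$
So in any sequence of $\varepsilon_k$-normals we may replace $u_k$ by $u$, at the cost of larger $\varepsilon_k\to0$. This proves (a). Since $\nabla\varphi$ is Lipschitzian, it also gives $\partial^2_N\varphi(0,0)(0)=\{0\}$.

Choose $a$ with $Aa=\mathbf 1$, and choose $x_k\to0$ with $Ax_k=R_k/k$. Take $p_k=(x_k,\nabla\varphi(x_k))$ and $t_k=k^{-2}$. Then $(a,b_k)\in G_k$ for $b_k:=A^*\mathbf 1_{\{R_k>0\}}$. The sequence $b_k$ converges weakly to $\frac12A^*\mathbf 1$, but not in norm, because $A^*$ is an isomorphic embedding. If $(a_k',b_k')\in G_k$ and $a_k'\to a$, then $\|b_k'-b_k\|\le\|A\|^2\|a_k'-a\|\to0$. Hence (d) fails.

The same example shows that the chain rule in Theorem 4.1 of Mordukhovich (2002) can be strict for $\partial^2_N$ when the kernel is not complemented. Indeed, $\mathbf 1_{\{R_k>0\}}$ is the Fréchet derivative of $v\mapsto\langle R_k,v_+\rangle$ at $R_k/k$, the remainder at an increment $h$ being at most $k\|h\|^2$. Consequently
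$$0\ne\tfrac12A^*\mathbf 1\in A^*\partial^2_N\psi(0,0)(0),\qquad\text{whereas}\qquad\partial^2_N\varphi(0,0)(0)=\{0\}.$$
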